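# EXACT ATTAINMENT OF THE TARGET IN ELLIPTIC CONTROL PROBLEMS WITH TOTAL VARIATION COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elliptic controls penalized by their total variation are expected to be piecewise constant, and their states to miss the target. We show that for the anisotropic total variation, whose predual problem has box constraints, neither need be the case. Suppose that in a ball of radius $r$ the control that generates the target is Lipschitz, and that each of its partial derivatives has one sign and stays away from zero. If the cost parameter $\alpha$ is at most a suitable multiple of $r^6$, the optimal state equals the target in the concentric ball of radius $r/2$, whatever the target is elsewhere. The exponent is sharp, and the statement is stable under $L^2$ perturbations. For the Laplacian, we characterize the norms and smooth targets for which exact attainment is stable. It never is for the Euclidean total variation. For that cost, and a smooth generating control without critical points in the ball, we prove an interior error bound of order $\alpha^{3/4}$, which is sharp in the worst case over targets outside the ball. Measure-valued controls are treated as well.

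## 1. Introduction

We consider the optimal control problem

$$
\begin{cases}
\min_{u\in\mathcal X}\ \dfrac12\|y-z\|_{L^2(\Omega)}^2+\alpha\|u\|_{\mathcal X}\\
\text{s.t. } Ay=u
\end{cases}
\tag{$\mathcal P$}
$$

on a bounded Lipschitz domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, with $z\in L^2(\Omega)$ and $\alpha>0$. The cost is either the norm of the space $\mathcal M(\Omega)$ of bounded measures or a total variation seminorm on $BV(\Omega)$. The operator $A$ is specified through its formal adjoint $A^*=\sum_{|\gamma|\le2}a_\gamma\partial^\gamma$, with $a_\gamma\in L^\infty(\Omega)$, and we assume that

$$
A^*:\mathcal W:=H^2(\Omega)\cap H^1_0(\Omega)\to L^2(\Omega)\ \text{ is an isomorphism.}\tag{A}
$$

This holds for $A=-\Delta$ if $\Omega$ is convex or of class $C^{1,1}$ [11].

Clason and Kunisch [7] solved $(\mathcal P)$ through predual problems with box constraints. For $BV$ controls they constrain each component of a vector field, which corresponds to the cost $\sum_i|D_iu|(\Omega)$. In their computations, the states come closer to the target than those for quadratic costs, and the $BV$ controls look piecewise constant. The second observation is now a standard reason for using this cost [6, 12]. We ask how far the first can go: *can the optimal state coincide with the target on part of the domain, although $\alpha>0$?* For the cost $\frac\alpha2\|u\|_{L^2}^2$ and $A=-\Delta$, the optimality condition $-\alpha\Delta u=z-y$ allows this only where $\Delta^2z=0$.

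For the cost used in [7], the answer is yes. Suppose that in a ball $B_r\subset\Omega$ the function $f=Az$ is Lipschitz, with $|\nabla f|\le L$ and $\sigma_i\partial_if\ge\delta>0$ for fixed signs $\sigma_1,\dots,\sigma_n$. Theorem 3.5 shows that

$$
\alpha\le c\,\delta r^6(\delta/L)^{4+n/2}\qquad\Longrightarrow\qquad y^*=z\ \text{ and }\ u^*=f\ \text{ in }B_{r/2},
$$

where $(y^*,u^*)$ is the optimal pair and $c$ depends only on $A$ and $\Omega$. Nothing is assumed about $z$ outside $B_r$. In particular, the optimal control has neither plateaus nor jumps in $B_{r/2}$. If $z$ only approximates such a target, the local error is bounded by the local perturbation, with no term involving $\alpha$. A shell covered by such half balls shields the solution outside it from any change of the target inside it (Corollary 3.7).

The effect is due to the vertices of the box. Let $A=-\Delta$, and let the predual constraint be given by the unit ball $K$ of any norm. A smooth target is attained near $x_0$, stably under small smooth perturbations, if and only if $\nabla f(x_0)$ is interior to a normal cone of $K$ (Theorem 3.8). This excludes the Euclidean total variation. For it we prove an interior error bound $C\alpha^{3/4}$ where $f\in C^4$ and $\nabla f\ne0$ (Theorem 3.9). Examples for the Laplacian show that the exponents $6$ and $3/4$ cannot be improved.

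Earlier work on exact recovery by total variation concerns mainly piecewise constant functions. Holler and Wirth [13] recover images that are constant on rectangles, and De Castro, Duval and Petit [9] prove stable recovery of piecewise constant images. The usual error estimates [5, 14] require a global source condition, which yields $\|y^*-z\|_{L^2}=O(\alpha)$. Our estimates are local, and apply in cases where the global error is of order exactly $\alpha^{7/12}$ (Theorem 4.1). For denoising, it is classical in one dimension that the minimizer follows the data between its plateaus [18], and the anisotropic planar problem is analyzed in [15]. Denoising has a comparison principle with respect to the data, which is not available for $(\mathcal P)$. For measure-valued controls, bounds on the optimal state are given in [16, 17]. We know of no earlier result on exact attainment for $BV$ controls with $n\ge2$.

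The proofs use the energy method for compact supports, developed for higher order equations by Bernis [4]; see also [2]. For measures, the predual is a scalar obstacle problem and that method applies almost directly. We include this case as a model. For $BV$ controls, the predual functional involves only the divergence of the unknown field, so that multiplying the field by a cut-off function does not give a competitor of controlled energy. The new step is Lemma 3.3: the local energy measures how far $u^*$ is from being monotone along a cone of directions, and this converts a negative norm of $u^*-f$ into a pointwise bound up to a small remainder.

The rest of this section fixes notation. Section 2 contains the optimality conditions and Section 3 the interior estimates, in each case first for measures and then for $BV$. Section 4 gives examples, and the appendix contains an iteration lemma.

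### 1.1. Notations and background

#### 1.1.1. State equation

Since $\mathcal W\subset C_0(\Omega)$, assumption (A) defines a bounded operator $S:\mathcal W^*\to L^2(\Omega)$, injective on $\mathcal M(\Omega)$, by

$$
\int_\Omega (Su)\,A^*\varphi\,dx=\langle u,\varphi\rangle\qquad\text{for all }\varphi\in\mathcal W .
$$

The constraint in $(\mathcal P)$ means $y=Su$. For $\bar z\in L^2(U)$ with $U\subset\Omega$ open, $A\bar z$ denotes the distribution $\varphi\mapsto\int\bar z\,A^*\varphi\,dx$ on $U$.

#### 1.1.2. Total variation

Let $K$ be the closed unit ball of a norm on $\mathbb R^n$, and let $h(\xi)=\max_{k\in K}k\cdot\xi$. For $u\in BV(\Omega)$, define the measure $h(Du)=h(dDu/d|Du|)\,|Du|$ and set $\|u\|_{BV}=h(Du)(\Omega)$. The normal cone at $\sigma\in K$ is

$$
N(\sigma)=\{\xi:\ \sigma\cdot\xi=h(\xi)\}.
$$

The setting of [7] is $K=[-1,1]^n$. For $\sigma\in\{\pm1\}^n$, the cone $N(\sigma)$ is then the orthant $\{\xi:\sigma_i\xi_i\ge0\text{ for all }i\}$. For the Euclidean ball, no normal cone has interior points. Other anisotropies arise as limits of finite element discretizations [8].

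Every $u\in BV(\Omega)$ is the $L^1$ limit of smooth functions $u_k\in W^{1,1}(\Omega)$ with $\int|\nabla u_k|\,dx\to|Du|(\Omega)$. For such a sequence, Reshetnyak's theorem gives

$$
\int_\Omega G(x,\nabla u_k)\,dx\to\int_\Omega G\Big(x,\frac{dDu}{d|Du|}\Big)\,d|Du| \tag{1.1}
$$

whenever $G$ is continuous, positively one-homogeneous in its second argument and bounded on $\Omega\times\mathbb S^{n-1}$ ([1], Theorems 3.9 and 2.39).

## 2. Existence and optimality conditions

In both spaces, $(\mathcal P)$ has a solution $(y^*,u^*)$ by the direct method. In $BV(\Omega)$, the mean values of a minimizing sequence are bounded because $S1\ne0$. The solution is unique because $S$ is injective. Define the adjoint state $q\in\mathcal W$ by

$$
A^*q=z-y^*.\tag{2.1}
$$

Since the cost is convex and one-homogeneous, optimality is equivalent to

$$
\langle v,q\rangle\le\alpha\|v\|_{\mathcal X}\ \text{ for all }v\in\mathcal X,\qquad\langle u^*,q\rangle=\alpha\|u^*\|_{\mathcal X}.\tag{2.2}
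$$

For two targets, (2.2) gives $\langle u_1^*-u_2^*,q_1-q_2\rangle\ge0$, and therefore

$$
\|y_1^*-y_2^*\|_{L^2(\Omega)}\le\|z_1-z_2\|_{L^2(\Omega)}.\tag{2.3}
$$

### 2.1. Controls in $\mathcal M(\Omega)$

Here (2.2) states that $|q|\le\alpha$ in $\Omega$, and that $q=\pm\alpha$ almost everywhere with respect to the positive and negative parts $u^*_\pm$ of $u^*$, respectively.

### 2.2. Controls in $BV(\Omega)$

**Proposition 2.1.** *The inequality in (2.2) holds if and only if there is a measurable field $p:\Omega\to\alpha K$ such that*

$$
\int_\Omega qv\,dx=\int_\Omega p\cdot\nabla v\,dx\qquad\text{for all }v\in W^{1,1}(\Omega).\tag{2.4}
$$

*Proof.* If the inequality holds, then $\nabla v\mapsto\int qv\,dx$ is a well-defined linear functional on a subspace of $L^1(\Omega)^n$, dominated by $\alpha\int h(\cdot)\,dx$. The Hahn–Banach theorem provides $p$. The converse follows from (1.1). $\square$

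Thus $q=-\operatorname{div}p$ and $y^*=z+A^*\operatorname{div}p$, as in the predual problem of [7]. We need a localized form of the equality in (2.2), in the spirit of Anzellotti [3].

**Lemma 2.2.** *Let $B\subset\Omega$ be a ball, $f$ a Lipschitz function on $B$, and $\sigma\in C^1(\overline B;K)$. Set*

$$
w=\alpha\sigma-p,\qquad g=f-u^*,\qquad \nu=h(Du^*)-\sigma\cdot Du^*\ge0 .\tag{2.5}
$$

*Then for all $\psi\in C_c^\infty(B)$,*

$$
\int\psi\,w\cdot\nabla f\,dx+\alpha\int\psi\,d\nu+\int\psi\,g\operatorname{div}w\,dx=-\int g\,w\cdot\nabla\psi\,dx.\tag{2.6}
$$

*Proof.* Let $u_k$ approximate $u^*$ as in (1.1). The functions $\mu_k=\alpha h(\nabla u_k)-p\cdot\nabla u_k$ are nonnegative. By (2.4) and (2.2),

$$
\int_\Omega\mu_k\,dx=\alpha\|u_k\|_{BV}-\int_\Omega qu_k\,dx\to0 .
$$

Moreover, $w\cdot\nabla u_k=\mu_k-\alpha\big(h(\nabla u_k)-\sigma\cdot\nabla u_k\big)$. Integration by parts therefore gives (2.6) with $u_k$ in place of $u^*$ and the additional term $\int\psi\mu_k\,dx$ on the right. Since $w$ and $\operatorname{div}w$ are bounded, (1.1) allows us to pass to the limit. $\square$

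## 3. Interior estimates

Fix a ball $B_r(x_0)\subset\Omega$. In the variable $(x-x_0)/r$, the operator $r^2A^*$ becomes an operator $T$ on $B_1$ with bounded coefficients. By (A),

$$
\|D^2v\|_{L^2}\le C\|Tv\|_{L^2}\qquad\text{for all }v\in H^2(B_1)\text{ with compact support.}\tag{3.1}
$$

Since $r\le\operatorname{diam}\Omega$, this constant and the bounds on the coefficients depend only on $A$ and $\Omega$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $A$, $\Omega$ and $K$. We fix $\theta=2^{-n-8}$.

We write $\|\cdot\|_t$ for the norm of $L^2(B_t)$. For $\frac12\le s<t\le1$, set $d=t-s$ and $s'=s+d/2$. Let $\phi\in C_c^\infty(B_{s'})$ satisfy $0\le\phi\le1$, $\phi=1$ on $B_s$, and $|D^j\phi|\le Cd^{-j}$ for $j=1,2$. For $0<\rho\le d/2$, let $v_\rho$ be the convolution of $v$ with a standard radial mollifier supported in $B_\rho$. Finally, for a bounded function or vector field $w$, set

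$$
M=\min\big\{\|w\|_{t},\ \rho^{-n/2}\|w\|_{L^1(B_t)}\big\}.
$$

Young's convolution inequality gives $\|D^jw_\rho\|_{s'}\le C\rho^{-j}M$ for $j=0,1,2$.

**Lemma 3.1.** *Let $v\in H^2(B_1)$ and $e,m\in L^2(B_1)$ satisfy $Tv=e+m$. Set*

$$
\eta=\|m\|_1,\qquad F(t)=\|D^2v\|_t^2+\|e\|_t^2,\qquad Q_\rho=d^{-1}\|\nabla v_\rho\|_{s'}+d^{-2}\|v_\rho\|_{s'} .
$$

*Then*

$$
cF(s)\le\int e\,T(\phi^2v)\,dx+C\Big(\eta^2+\frac\rho dF(t)+Q_\rho F(t)^{1/2}+Q_\rho^2\Big).
$$

*Proof.* Let $Q=d^{-1}\|\nabla v\|_{s'}+d^{-2}\|v\|_{s'}$. By the product rule, $\|T(\phi^jv)-\phi^jTv\|_{L^2}\le CQ$ for $j=1,2$. Hence

$$
\int e\,T(\phi^2v)\,dx\ge\tfrac12\|\phi e\|_{L^2}^2-\tfrac12\eta^2-CQ\|e\|_t .
$$

By (3.1) applied to $\phi v$, we also have $\|D^2v\|_s\le C(\|\phi e\|_{L^2}+\eta+Q)$. The mollifier is even, so $\|v-v_\rho\|_{s'}\le C\rho^2\|D^2v\|_t$ and $\|\nabla(v-v_\rho)\|_{s'}\le C\rho\|D^2v\|_t$. Thus $Q\le C(\rho/d)F(t)^{1/2}+Q_\rho$. Combining these estimates proves the claim. $\square$

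### 3.1. Controls in $\mathcal M(\Omega)$

**Theorem 3.2.** *Let $\bar z\in L^2(B_r(x_0))$ satisfy $\sigma A\bar z\ge\delta>0$ in the sense of distributions, where $\sigma\in\{\pm1\}$. If $\alpha\le c\,\delta r^4$, then for every $z\in L^2(\Omega)$,*

$$
\|y^*-\bar z\|_{L^2(B_{r/2}(x_0))}\le C\,\|z-\bar z-\alpha\sigma A^*1\|_{L^2(B_r(x_0))}.
$$

*In particular, if $A^*1=0$ and $z=\bar z$ in $B_r(x_0)$, then $y^*=z$ and $u^*=Az$ in $B_{r/2}(x_0)$.*

*Proof.* By symmetry, let $\sigma=1$. Set

$$
w=\alpha-q\in[0,2\alpha],\qquad v=-w,\qquad e=\bar z-y^*,\qquad m=z-\bar z-\alpha A^*1,
$$

so that $A^*v=e+m$. Dividing $(e,m)$ by $\delta r^2$ and $(w,\alpha)$ by $\delta r^4$ reduces us to $r=\delta=1$, with $T$ in place of $A^*$.

The inequality for $A\bar z$ extends by mollification to the test function $\phi^2w\ge0$. Since $w=0$ holds $u_+^*$-almost everywhere, $\int\phi^2w\,du^*\le0$. Therefore

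$$
\int e\,T(\phi^2v)\,dx\le-\int\phi^2w\,dx .
$$

Let $E(t)=F(t)+\int_{B_t}w\,dx$, and apply Lemma 3.1 with $\rho=\varepsilon d$ for a small fixed $\varepsilon$. Since $Q_\rho\le CM/(d\rho)$, Young's inequality gives

$$
E(s)\le\theta E(t)+C\eta^2+Cd^{-4}\min\{\alpha^2,\ d^{-n}E(t)^2\}.
$$

As $d^{-4}\le d^{-6}$, Lemma A.1(ii) yields $E(\frac12)\le C\eta^2$ for $\alpha\le c$. $\square$

### 3.2. Controls in $BV(\Omega)$

Let $\bar z\in L^2(B_r(x_0))$ be such that $f=A\bar z$ is Lipschitz with $|\nabla f|\le L$. Fix $a>0$ such that $\overline{B_{2a}}\subset K$. We assume that there is a field $\sigma\in C^3(\overline{B_r(x_0)};K)$ with

$$
\sigma\cdot\nabla f=h(\nabla f),\qquad|\sigma-\sigma(x_0)|\le a\qquad\text{a.e. in }B_r(x_0).\tag{3.2}
$$

Define $w,g,\nu$ by (2.5), and set

$$
v=\operatorname{div}w=q+\alpha\operatorname{div}\sigma,\qquad e=\bar z-y^*,\qquad m=z-\bar z+\alpha A^*\operatorname{div}\sigma .
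$$

Then $A^*v=e+m$, $Ae=g$, $|w|\le C\alpha$ and $w\cdot\nabla f\ge0$.

Given $\delta>0$, we rescale to $B_1$ and divide $(f,u^*)$ by $\delta r$, $(e,m)$ by $\delta r^3$, $v$ by $\delta r^5$, and $(w,\alpha)$ by $\delta r^6$. The relations above and (2.6) are preserved, with $T$ in place of $A^*$, and now $|\nabla f|\le\Lambda:=L/\delta$. In these variables, the local energy is

$$
E(t)=F(t)+\int_{B_t}w\cdot\nabla f\,dx+\alpha\,\nu(B_t).
$$

It is finite and nondecreasing on $(0,1]$.

**Lemma 3.3.** *Let $\tau,\rho>0$ with $\tau+\rho\le1$. Then $|g|\le\Lambda\rho+g_1+g_2$ a.e. in $B_\tau$, where $g_1,g_2\ge0$ satisfy*

$$
\|g_1\|_\tau+\rho^{n/2}\|g_1\|_{L^\infty(B_\tau)}\le C\rho^{-2}\|e\|_{\tau+\rho},\qquad\|g_2\|_{L^1(B_\tau)}\le2\rho\,\nu(B_{\tau+\rho}).
$$

*Proof.* If $|\xi-\sigma(0)|<a$, then $\sigma(x)-\xi\in K$ for all $x\in B_1$. Hence $(\sigma-\xi)\cdot Du^*\le h(Du^*)$, that is,

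$$
\xi\cdot Du^*\ge-\nu\qquad\text{in }B_1.\tag{3.3}
$$

Since $\nu\ge0$, this remains true if $\xi$ is multiplied by a factor in $(0,1]$. So (3.3) holds for all $\xi$ in a ball $D\subset B_1$ whose radius depends only on $K$.

For $\xi\in D$, define

$$
R_\xi^+(x)=\big(u^*(x)-u^*(x+\rho\xi)\big)^+,\qquad R_\xi^-(x)=\big(u^*(x-\rho\xi)-u^*(x)\big)^+ .
$$

Mollifying (3.3) and integrating along segments shows that $\|R_\xi^\pm\|_{L^1(B_\tau)}\le\rho\,\nu(B_{\tau+\rho})$. Since $f$ is Lipschitz,

$$
g(x+\rho\xi)-\Lambda\rho-R_\xi^+(x)\le g(x)\le g(x-\rho\xi)+\Lambda\rho+R_\xi^-(x).
$$

We average over $\xi$ with a weight $0\le k\in C_c^\infty(D)$ satisfying $\int k\,d\xi=1$ and $\|k\|_{C^2}\le C$. This gives the asserted inequality with

$$
g_1(x)=\sum_\pm\Big|\int g(x\pm\rho\xi)\,k(\xi)\,d\xi\Big|,\qquad g_2=\int(R_\xi^++R_\xi^-)\,k(\xi)\,d\xi .
$$

The bound for $g_2$ is immediate. Since $\int g\varphi\,dx=\int e\,T\varphi\,dx$ for all $\varphi\in C_c^\infty(B_1)$, we have

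$$
g_1(x)\le C\rho^{-2-n}\int_{B_\rho(x)}|e|\,dx' .
$$

The bounds for $g_1$ follow from Young's and Hölder's inequalities. $\square$

**Proposition 3.4.** *For each $\theta'>0$ there are $\varepsilon\in(0,\frac12]$ and $C$, depending only on $\theta'$, $A$, $\Omega$ and $K$, such that for $\frac12\le s<t\le1$ and $0<\rho\le\varepsilon d$,*

$$
E(s)\le\theta'E(t)+C\Big(\eta^2+\frac{\Lambda\rho}d\|w\|_{L^1(B_t)}+\frac{M^2}{d^2\rho^4}\Big).\tag{3.4}
$$

*Proof.* By approximation in $H^2$, we have $\int\phi^2vg\,dx=\int e\,T(\phi^2v)\,dx$. Hence (2.6) with $\psi=\phi^2$ gives

$$
\int e\,T(\phi^2v)\,dx+\int\phi^2w\cdot\nabla f\,dx+\alpha\int\phi^2d\nu\le\frac Cd\int_{B_{s'}}|w||g|\,dx .
$$

By Lemma 3.3 with $\tau=s'$, and since $|w|\le C\alpha$,

$$
\int_{B_{s'}}|w||g|\,dx\le\Lambda\rho\|w\|_{L^1(B_t)}+C\rho^{-2}ME(t)^{1/2}+C\rho E(t).
$$

Since $v_\rho=\operatorname{div}w_\rho$, we have $Q_\rho\le CM/(d\rho^2)$. Lemma 3.1 now yields

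$$
E(s)\le C\Big(\eta^2+\frac\rho dE(t)+\frac{\Lambda\rho}d\|w\|_{L^1(B_t)}+\frac M{d\rho^2}E(t)^{1/2}+\frac{M^2}{d^2\rho^4}\Big).
$$

Choosing $\varepsilon$ small and applying Young's inequality to the fourth term proves (3.4). $\square$

We can now prove the main result, stated in the original variables.

**Theorem 3.5.** *Let $\bar z\in L^2(B_r(x_0))$ be such that $f=A\bar z$ is Lipschitz. Assume that for some $\sigma\in K$ and $\delta,L>0$,*

$$
|\nabla f(x)|\le L,\qquad B_\delta(\nabla f(x))\subset N(\sigma)\qquad\text{for a.e. }x\in B_r(x_0).\tag{3.5}
$$

*There are $c,C>0$, depending only on $A$, $\Omega$ and $K$, such that if*

$$
\alpha\le c\,\delta r^6(\delta/L)^{4+n/2},\tag{3.6}
$$

*then for every $z\in L^2(\Omega)$,*

$$
\|y^*-\bar z\|_{L^2(B_{r/2}(x_0))}\le C\,\|z-\bar z\|_{L^2(B_r(x_0))}.\tag{3.7}
$$

*If moreover $z=\bar z$ in $B_r(x_0)$, then*

$$
y^*=z,\qquad u^*=Az,\qquad p=\alpha\sigma,\qquad q=0\qquad\text{in }B_{r/2}(x_0).
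$$

For $K=[-1,1]^n$ and $\sigma\in\{\pm1\}^n$, the inclusion in (3.5) says that $\sigma_i\partial_if\ge\delta$ for all $i$.

*Proof.* The constant field $\sigma$ satisfies (3.2), and $m=z-\bar z$. We rescale as above. Since $0$ is not interior to $N(\sigma)$, we have $\Lambda\ge1$.

For every $\xi\in N(\sigma)$, we have $w\cdot\xi=\alpha h(\xi)-p\cdot\xi\ge0$. Where $w\neq0$, we may take $\xi=\nabla f-w/|w|$, which gives $w\cdot\nabla f\ge|w|$. Therefore

$$
\|w\|_{L^1(B_t)}\le E(t),\qquad M^2\le\min\{C\alpha^2,\ \rho^{-n}E(t)^2\}.
$$

Apply (3.4) with $\theta'=\theta/2$ and $\rho=\varepsilon'd/\Lambda$, where $\varepsilon'=\min\{\varepsilon,\theta/(2C)\}$. We obtain

$$
E(s)\le\theta E(t)+C\eta^2+Cd^{-6}\min\big\{\Lambda^4\alpha^2,\ \Lambda^{n+4}d^{-n}E(t)^2\big\}.
$$

In the rescaled variables, (3.6) reads $\Lambda^{n+8}\alpha^2\le c^2$. For small $c$, Lemma A.1(ii) gives

$$
E(\tfrac12)\le C\eta^2.\tag{3.8}
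$$

This contains (3.7), which is invariant under the rescaling. If $\eta=0$, then $e=0$ and $w=0$ in $B_{1/2}$. Hence $g=Ae=0$ and $q=\operatorname{div}w=0$ there. $\square$

The control also converges locally as the perturbation vanishes, even if $\alpha$ is kept fixed.

**Corollary 3.6.** *Assume (3.5) and (3.6), and let $\|z-\bar z\|^2_{L^2(B_r(x_0))}\le\alpha$. Then*

$$
\|u^*-f\|_{L^1(B_{r/4}(x_0))}\le C\,\|z-\bar z\|_{L^2(B_r(x_0))}^{1/3},
$$

*where $C$ depends also on $r$, $\delta$ and $L$, but not on $\alpha$ or $z$.*

*Proof.* We may assume $\eta>0$. After rescaling, $\eta^2\le C\alpha\le C$. For $\rho\le\frac14$, Lemma 3.3 and (3.8) give

$$
\|g\|_{L^1(B_{1/4})}\le C\big(\rho+\rho^{-2}\eta+\rho\,\eta^2/\alpha\big).
$$

Take $\rho=\min\{\frac14,\eta^{1/3}\}$. $\square$

Although $S$ is nonlocal, a shell of exact attainment decouples the problem.

**Corollary 3.7.** *Let $\omega\Subset\Omega$ be open, and let $z_1,z_2\in L^2(\Omega)$ agree outside $\omega$. Suppose that each point of $\partial\omega$ is the center of a ball in $\Omega$ in which $z_1=z_2$ and in which (3.5) and (3.6) hold with $\bar z=z_1$. Then $y_1^*=y_2^*$ and $u_1^*=u_2^*$ in $\Omega\setminus\omega$.*

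*Proof.* Let $U$ be the union of the concentric balls of half the radius. By Theorem 3.5, $u_1^*=u_2^*$ and $q_1=q_2=0$ in $U$. Choose $\chi\in C_c^\infty(\omega)$ with $0\le\chi\le1$ and $\chi=1$ near $\overline\omega\setminus U$. Set

$$
\tilde u_1=\chi u_1^*+(1-\chi)u_2^*,\qquad\tilde u_2=\chi u_2^*+(1-\chi)u_1^* .
$$

Since $\nabla\chi$ is supported in $U$, convexity gives $\|\tilde u_1\|_{BV}+\|\tilde u_2\|_{BV}\le\|u_1^*\|_{BV}+\|u_2^*\|_{BV}$. Testing (2.2) for $q_i$ with $\tilde u_i$ and adding, we find

$$
\begin{aligned}
0\le\int(1-\chi)(q_1-q_2)(u_1^*-u_2^*)\,dx&=\int(y_1^*-y_2^*)\,A^*\big[(1-\chi)(q_1-q_2)\big]\,dx\\
&=-\int(1-\chi)\,|y_1^*-y_2^*|^2\,dx .
\end{aligned}
$$

The last step uses that $q_1=q_2$ in $U$ and that $z_1=z_2$ where $\chi\ne1$. So the states agree in a neighborhood of $\Omega\setminus\omega$, and hence so do the controls. $\square$

The condition on $\nabla f$ is also necessary. Let $z\in L^2(\Omega)$ be smooth near $x_0$. We call $z$ *stably attained at $x_0$* if there are a ball $B\ni x_0$ and $\varepsilon>0$ with the following property: for each $\chi\in C_c^\infty(B)$ with $\|\chi\|_{C^3}<\varepsilon$, there is an $\alpha>0$ for which the optimal state for the target $z+\chi$ equals $z+\chi$ in $B$.

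**Theorem 3.8.** *Let $A=-\Delta$, let $z\in L^2(\Omega)$ be smooth near $x_0$, and set $f=-\Delta z$. Then $z$ is stably attained at $x_0$ if and only if $\nabla f(x_0)$ is interior to $N(\sigma)$ for some $\sigma\in K$. In that case, all sufficiently small $\alpha$ can be used.*

*For $K=[-1,1]^n$, the condition is that no partial derivative of $f$ vanishes at $x_0$. For the Euclidean ball, it is never satisfied.*

*Proof.* If the condition holds, then (3.5) holds in a small ball, uniformly for all sufficiently small $C^3$ perturbations of $z$. Theorem 3.5 then gives stable attainment.

Conversely, let $z$ be stably attained. We may shrink $B$ so that $z$ is smooth on $\overline B$. Let $\chi$ be admissible, and set $f_\chi=f-\Delta\chi$. For the corresponding solution, $u^*=f_\chi$ and $\Delta q=0$ in $B$. By (2.6), applied with $f_\chi$ and the zero field, $P=p/\alpha$ satisfies $P\cdot\nabla f_\chi=h(\nabla f_\chi)$ a.e. in $B$. By (2.4), $\int P\cdot\nabla\Delta\chi\,dx=\alpha^{-1}\int q\,\Delta\chi\,dx=0$. Hence

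$$
\int_Bh(\nabla f_\chi)\,dx=\int_BP\cdot\nabla f\,dx\le\int_Bh(\nabla f)\,dx .
$$

The same holds for $-\chi$. By convexity and continuity, $h(\nabla f_\chi)+h(\nabla f_{-\chi})=2h(\nabla f)$ everywhere in $B$.

Taking for $\chi$ a fixed cut-off function times a small cubic polynomial, we can make $\nabla\Delta\chi(x_0)$ any sufficiently small vector $\zeta$. With $\xi_0=\nabla f(x_0)$, we obtain

$$
h(\xi_0+\zeta)+h(\xi_0-\zeta)=2h(\xi_0)\qquad\text{for all small }\zeta .
$$

Choose $\sigma\in K$ with $\sigma\cdot\xi_0=h(\xi_0)$. Since $h(\xi_0\pm\zeta)\ge\sigma\cdot(\xi_0\pm\zeta)$, both inequalities must be equalities. Thus $N(\sigma)$ contains a neighborhood of $\xi_0$. $\square$

### 3.3. The Euclidean total variation

For the Euclidean ball, $w\cdot\nabla f$ controls only $|w|^2/\alpha$. Proposition 3.4 then gives an algebraic rate.

**Theorem 3.9.** *Let $K$ be the Euclidean unit ball. Let $\bar z\in L^2(B_r(x_0))$ be such that $f=A\bar z\in C^4(\overline{B_r(x_0)})$ and $\nabla f\ne0$ on $\overline{B_r(x_0)}$. Then for all $z\in L^2(\Omega)$ and $0<\alpha\le1$,*

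$$
\|y^*-\bar z\|_{L^2(B_{r/2}(x_0))}\le C\big(\|z-\bar z\|_{L^2(B_r(x_0))}+\alpha^{3/4}\big),
$$

*where $C$ depends on $A$, $\Omega$, $r$ and $f$, but not on $z$ or $\alpha$.*

*Proof.* Let $\sigma=\nabla f/|\nabla f|$. By covering with smaller balls, we may assume that (3.2) holds with $a=\frac12$. Rescale with $\delta=\min|\nabla f|$. Then $\eta\le C(\|z-\bar z\|_{L^2(B_r(x_0))}+\alpha)$. Since $|p|\le\alpha$,

$$
|w|^2\le2\alpha(\alpha-p\cdot\sigma)\le2\alpha\,w\cdot\nabla f .
$$

Thus $M^2\le\|w\|_t^2\le C\alpha\min\{E(t),\alpha\}$.

Apply (3.4) with $\theta'=\theta/3$ and $\rho=\min\{\varepsilon d,\ C_1\alpha^{1/4}d^{-1/2}\}$, where $C_1$ is a large constant. If the second value is the smaller one, the last term of (3.4) is at most $CC_1^{-4}E(t)\le\frac\theta3E(t)$. Otherwise it is at most $C\alpha^2d^{-6}$. In both cases,

$$
\frac{C\Lambda\rho}d\|w\|_{L^1(B_t)}\le\frac{C\rho}d\big(\alpha E(t)\big)^{1/2}\le\frac\theta3E(t)+C\alpha^{3/2}d^{-3}.
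$$

Hence $E(s)\le\theta E(t)+C\eta^2+C\alpha^{3/2}d^{-6}$, and Lemma A.1(i) completes the proof. $\square$

## 4. Examples

In this section $A=-\Delta$, and constants may depend on all fixed data, but not on $\alpha$. We write $X\asymp Y$ if $cY\le X\le CY$ for all sufficiently small $\alpha$.

### 4.1. Boundary layers

Let $\varrho$ be the distance to $\partial\Omega$, and let $\ell$ be the smallest number such that $y^*=z$ a.e. in $\{\varrho>\ell\}$. The following result shows that the powers $r^4$ and $r^6$ in Theorems 3.2 and 3.5 are optimal.

**Theorem 4.1.** *Let $z=Sf$.*

*(i) If $\mathcal X=\mathcal M(\Omega)$, $f\in L^\infty(\Omega)$ and $f\ge\delta>0$, then*

$$
\ell\asymp\alpha^{1/4},\qquad\|y^*-z\|_{L^2(\Omega)}\asymp\alpha^{5/8}.
$$

*(ii) If $\mathcal X=BV(\Omega)$, $f\in W^{1,\infty}(\Omega)$ and (3.5) holds a.e. in $\Omega$ with fixed $\sigma$, $\delta$, $L$, then*

$$
\ell\asymp\alpha^{1/6},\qquad\|y^*-z\|_{L^2(\Omega)}\asymp\alpha^{7/12}.
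$$

*Proof.* The upper bounds for $\ell$ follow from Theorems 3.2 and 3.5. Moreover $\ell>0$, since otherwise $q=0$ and $u^*=f$, contradicting the equality in (2.2).

Let $R=\|y^*-z\|_{L^2(\Omega)}$. We have $u^*=f$ in $\{\varrho>\ell\}$ and $|\{\varrho\le\ell\}|\le C\ell$. So (2.2) gives, in both cases,

$$
R^2=\langle f-u^*,q\rangle\le\alpha\big(\|f\|_{\mathcal X}-\|u^*\|_{\mathcal X}\big)\le C\alpha\ell.\tag{4.1}
$$

We also use Hardy's inequality $\|q/\varrho\|_{L^2}\le C\|\nabla q\|_{L^2}$ ([11], Sect. 1.4.4) and the identity $\|\nabla q\|_{L^2}^2=\int q(z-y^*)\,dx$.

In case (i), $q=\alpha$ in $\{\varrho>\ell\}$ and $|q|\le\alpha$ everywhere. Hence

$$
c\,\alpha^2/\ell\le\|\nabla q\|_{L^2}^2\le C\alpha\ell^{1/2}R,
$$

that is, $\alpha\le C\ell^{3/2}R$.

In case (ii), (2.6) shows that $w\cdot\nabla f=0$ in $\{\varrho>\ell\}$. Therefore $p=\alpha\sigma$ and $q=0$ there. Thus $\|q\|_{L^2}^2\le C\ell^2\|\nabla q\|_{L^2}^2\le C\ell^2\|q\|_{L^2}R$, so that $\|q\|_{L^2}\le C\ell^2R$. For small $\alpha$, (2.4) gives

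$$
c\alpha\le\alpha\|f\|_{BV}-C\alpha\ell\le\int p\cdot\nabla f\,dx=\int qf\,dx\le C\ell^{5/2}R .
$$

Combining these inequalities with (4.1) gives the lower bounds for $\ell$. The bounds for $R$ then follow from the same inequalities. $\square$

### 4.2. Influence of distant data for the Euclidean cost

**Theorem 4.2.** *Let $K$ be the Euclidean unit ball. There are a ball $B_r\Subset\Omega$ and a target $\bar z$, with $-\Delta\bar z$ affine and nonconstant in $B_r$, such that for all small $\alpha$:*

*(i) the optimal state for $\bar z$ is within $C\alpha$ of $\bar z$ in $L^2(\Omega)$;*

*(ii) there is a target $z_\alpha$, equal to $\bar z$ in $B_r$, whose optimal state $y^*_\alpha$ satisfies*

$$
\|z_\alpha-\bar z\|_{L^2(\Omega)}\le C\alpha^{3/4},\qquad\|y_\alpha^*-\bar z\|_{L^2(B_{r/2})}\ge c\,\alpha^{3/4}.
$$

*Proof.* By (2.2) and Proposition 2.1, if $u\in C^\infty(\overline\Omega)$ and $P\in C_c^\infty(\Omega;K)$ satisfy $P\cdot\nabla u=|\nabla u|$, then

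$$
u\ \text{ is optimal for the target }\ Su+\alpha\Delta\operatorname{div}P.\tag{4.2}
$$

Let $0\in\Omega$. Choose a smooth domain $G\Subset\Omega$ that coincides with $\{x_n>0\}$ near $0$, and let $b$ be its signed distance function, positive in $G$. For small $\tau$ and $r$, the function $b$ is smooth in $\{|b|<3\tau\}\Subset\Omega$, and $b=x_n$ in $B_{2r}\subset\{|b|<\tau\}$.

Let $\Theta$ be smooth and nondecreasing, equal to the identity on $[-\tau,\tau]$, with $\Theta'=0$ outside $[-2\tau,2\tau]$. Let $\vartheta\in C_c^\infty(-3\tau,3\tau)$ satisfy $0\le\vartheta\le1$ and $\vartheta=1$ on $[-2\tau,2\tau]$. Set

$$
u_0=\Theta(b),\qquad P_0=\vartheta(b)\nabla b,\qquad\bar z=Su_0 .
$$

Then (4.2) and (2.3) prove (i).

For (ii), fix $\psi\in C_c^\infty(B_{2r})$ with $\psi=e^{x_1}$ in $B_r$. Let $\lambda=\alpha^{1/4}\le1$ and $t=x_n/\lambda$, and define

$$
u=u_0+\kappa\lambda\psi\cos t .
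$$

Here $\kappa>0$ is so small that $\kappa(|\psi|+|\nabla\psi|)\le\frac12$. Set $P=\nabla u/|\nabla u|$ in $B_{2r}$ and $P=P_0$ elsewhere. This field is smooth, and (4.2) applies. In the rest of the proof, constants are independent of $\kappa$ and $\lambda$.

In $B_{2r}$ we have $\nabla u=(1-\kappa\psi\sin t)e_n+\kappa\lambda\cos t\,\nabla\psi$. Write $\nabla'\psi=\nabla\psi-e_n\partial_n\psi$ and $\Delta'=\Delta-\partial_n^2$. Taylor expansion in $\kappa\lambda$ gives

$$
P=e_n+\kappa\lambda\,\frac{\cos t\,\nabla'\psi}{1-\kappa\psi\sin t}+\kappa^2\lambda^2\mathcal R_0(x,t).
$$

The second term has no $e_n$ component, so

$$
\operatorname{div}P=\kappa\lambda\cos t\,\Delta'\psi+\kappa^2\lambda\,\mathcal R_1(x,t).
$$

All derivatives of $\mathcal R_0$ and $\mathcal R_1$ with respect to $(x,t)$ are bounded uniformly in $\kappa$ and $\lambda$. Since $\alpha=\lambda^4$, it follows that

$$
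\alpha\Delta\operatorname{div}P=-\kappa\lambda^3\cos t\,\Delta'\psi+O(\kappa^2\lambda^3+\lambda^4)\qquad\text{in }L^2(\Omega).
$$

Next,

$$
-\Delta(\lambda^3\psi\cos t)=\lambda\psi\cos t+2\lambda^2\partial_n\psi\sin t-\lambda^3\Delta\psi\cos t .
$$

Two integrations by parts in $x_n$ show that the last two terms are $O(\lambda^4)$ in $\mathcal W^*$. Therefore

$$
Su-\bar z=\kappa\lambda^3\psi\cos t+O(\lambda^4)\qquad\text{in }L^2(\Omega).\tag{4.3}
$$

The target $\tilde z=Su+\alpha\Delta\operatorname{div}P$ thus satisfies

$$
\tilde z-\bar z=\kappa\lambda^3(\psi-\Delta'\psi)\cos t+O(\kappa^2\lambda^3+\lambda^4)\qquad\text{in }L^2(\Omega),
$$

and the leading term vanishes in $B_r$.

Let $z_\alpha=\bar z$ in $B_r$ and $z_\alpha=\tilde z$ elsewhere. Then $\|z_\alpha-\bar z\|_{L^2}\le C\lambda^3$. By (2.3), $\|y^*_\alpha-Su\|_{L^2}\le C(\kappa^2\lambda^3+\lambda^4)$. Together with (4.3), this gives, for small $\lambda$,

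$$
\|y_\alpha^*-\bar z\|_{L^2(B_{r/2})}\ge c\kappa\lambda^3-C(\kappa^2\lambda^3+\lambda^4).
$$

Fixing $\kappa$ small proves (ii). $\square$

The construction can be rotated so that no partial derivative of $-\Delta\bar z$ vanishes in $B_r$. With the box constraint and small $\alpha$, the same targets $z_\alpha$ are then attained exactly in $B_{r/2}$.

### 4.3. A Gaussian target

The smooth test case of [7] is $z=e^{-50R^2}$ on $\Omega=(-1,1)^2$, where $R=|x-(0.2,-0.1)|$. The radial derivative of $f=-\Delta z$ is a positive multiple of $R(50R^2-2)z$. Hence $\partial_1f\,\partial_2f$ vanishes precisely on

$$
\Gamma=\{x_1=0.2\}\cup\{x_2=-0.1\}\cup\{R=0.2\}.
$$

Let $K=[-1,1]^2$. By Theorem 3.5, on every compact subset of $\Omega\setminus\Gamma$ we have $y^*=z$ and $u^*=-\Delta z$ for all sufficiently small $\alpha$. As $\alpha\to0$, any staircase in the optimal control is therefore confined to shrinking neighborhoods of $\Gamma\cup\partial\Omega$. This is consistent with Corollary 2.14 of [7], which concerns regions where the box constraints are inactive. In the region of exact attainment, all of them are active.

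## 5. Conclusion

The local behavior of $BV$ optimal controls for small $\alpha$ depends on the shape of the predual constraint. With box constraints, a target generated by a Lipschitz control whose partial derivatives have fixed signs and stay away from zero is attained exactly in the interior, independently of distant data. With the Euclidean constraint, distant data can cause interior errors of order $\alpha^{3/4}$, and no larger, where the generating control is smooth and has no critical points.

We have not determined the optimal dependence of (3.6) on $L/\delta$. The precise width of the layers around the zero sets of the $\partial_if$, and the structure of the control inside them, remain open.

## A. An iteration lemma

The following combines two standard arguments (*cf.* [10], Lemmas 6.1 and 7.1).

**Lemma A.1.** *Let $E:[\frac12,1]\to[0,\infty)$ be nondecreasing, let $\theta=2^{-n-8}$, and let $\beta_0,\beta_1,\beta_2\ge0$. Write $d=t-s$.*

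*(i) If $E(s)\le\theta E(t)+\beta_0+\beta_1d^{-6}$ for all $s<t$, then $E(\frac34)\le2\beta_0+2^{19}\beta_1$.*

*(ii) If $E(s)\le\theta E(t)+\beta_0+d^{-6}\min\{\beta_1,\ \beta_2d^{-n}E(t)^2\}$ for all $s<t$, and $\beta_1\beta_2\le2^{-4n-45}$, then $E(\frac12)\le\beta_0/\theta$.*

*Proof.* (i) Iterating along $t_k=1-2^{-k-2}$ gives

$$
E(\tfrac34)\le\theta^kE(1)+\sum_{j<k}\theta^j\big(\beta_0+2^{6(j+3)}\beta_1\big).
$$

Let $k\to\infty$.

(ii) Suppose that $E(\frac12)>\beta_0/\theta$, so that $\beta_0\le\theta E(t)$ for all $t$. Set $E_k=E(\frac12+2^{-k-2})$. By (i), $E_0\le2\theta E_0+2^{19}\beta_1$, and hence $E_0\le2^{20}\beta_1$. Moreover,

$$
E_{k+1}\le\big(2\theta+2^{(n+6)(k+3)}\beta_2E_k\big)E_k .
$$

If $E_k\le2^{-(n+6)k}E_0$, the bracket is at most $2^{-n-7}+2^{3n+38}\beta_1\beta_2\le2^{-n-6}$. By induction, this bound on $E_k$ holds for all $k$. Thus $E(\frac12)\le E_k\to0$, a contradiction. $\square$
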